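\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\V}{\mathcal V}
\newcommand{\x}{\mathbf x}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\len}{length}

\title{\textbf{Determinantal Polynomials of Arbitrary Degree\\ and a Conjecture of Kummer}}
\author{Claude}
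\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Pillai determined the quadratic polynomials that have a monic Hermitian determinantal representation of some size. We extend their criterion to all degrees. Let $f$ have degree $d\ge2$, and let $c$ be the codimension of the singular locus of its homogenization. If $c\ge5$, then $f$ has a \textit{monic Hermitian determinantal representation} if and only if it is a concave quadratic. For \textit{monic symmetric determinantal representations} the same holds when $c\ge4$. Both thresholds are optimal in every degree. The symmetric statement proves a conjecture of Kummer, and we obtain it in a sharp quantitative form: a surface of degree $d$ with a monic symmetric representation of any size has at least $\binom{d+1}{3}-\lfloor (d+1)^2/8\rfloor$ singular points, counted with their Tjurina numbers, and this number is attained for every $d$. We also give a normal form for determinantal cubics that have no representation of size $3$.
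\end{abstract}

\section{Introduction}
We study real polynomials of the form $f(\x)=\det(I+x_1A_1+\dots+x_nA_n)$, where the $A_j$ are Hermitian or real symmetric matrices. Such an expression is called a monic determinantal representation (MDR). We put no restriction on the size of the matrices. When the size exceeds the degree $d$ of $f$, the terms of high degree in the determinant cancel, and the classical theory of determinantal hypersurfaces does not apply directly. For example, $1-x_1^2-\dots-x_n^2$ has an MDR for every $n$, but has none of size $2$ when $n\ge4$. Our aim is to find out how much can be gained from such cancellation.

An MDR of $f$ describes the region around the origin bounded by $f=0$ by a linear matrix inequality, and so makes it available to semidefinite programming. A polynomial with an MDR is a real zero (RZ) polynomial. The converse is true in two variables \cite{HV} and false in general \cite{Branden}. Netzer and Thom \cite{NT} showed by counting parameters that almost no RZ polynomial has an MDR if $d\ge4$ is fixed and $n$ is large, or if $n\ge3$ is fixed and $d$ is large. They also reduced the size to $d$ when the region contains a full dimensional cone. Using this reduction, Dey and Pillai \cite{DP} settled the case $d=2$. Kummer \cite{Kummer} proved that a cubic in three variables with a symmetric MDR defines a singular projective surface. His proof uses the classification of spaces of matrices of rank at most three. He conjectured the same conclusion for every $d\ge3$ \cite[Conjecture 3.9]{Kummer}, and we know of no earlier proof for any $d\ge4$. If only the region has to be represented, the determinant may have additional factors and the problem is a different one; see \cite{KN} for its recent solution in the generic case.

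In this paper we prove that the criterion of Dey and Pillai is the quadratic case of a statement valid in all degrees. If the singular locus of the homogenization of $f$ has codimension at least $5$, then $f$ has an MDR exactly when it is a concave quadratic. For symmetric MDRs, codimension at least $4$ suffices (Theorem \ref{main}). This proves Kummer's conjecture. We go further and find the exact minimum number of singular points of a surface of degree $d$ with a symmetric MDR (Theorem \ref{count} and Proposition \ref{sharp}). As a consequence we list all pairs $(n,d)$ for which the determinantal polynomials have nonempty interior, which completes the asymptotic result of Netzer and Thom (Corollary \ref{pairs}). Two further results need no hypothesis on singularities: a condition on the leading form that reduces every MDR to size $d$ (Theorem \ref{sized}), and a description of the determinantal cubics in any number of variables (Theorem \ref{cubic}).

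Several of our tools come from earlier work. Studying a space of matrices of bounded rank through its image sheaf is the method of Eisenbud and Harris \cite{EH}. The complex in Lemma \ref{complex} is modelled on the resolution of the submaximal minors of a symmetric matrix \cite{Joz}, and counting the nodes of a symmetric determinant is a classical problem \cite{Cat}. Unique factorization is a known obstruction to representations of size $d$ \cite{Beauville}. For nonmonic representations of homogeneous polynomials, lower bounds on the size were derived from the codimension of the singular locus in \cite{ABV}, and from unique factorization and a comparison of degrees in \cite{Sheshadri}. Proposition \ref{ufd} is close in spirit to the latter argument.

\section{Preliminaries}
Throughout, $f\in\R[\x]=\R[x_1,\dots,x_n]$ has degree $d\ge2$ and $f(0)=1$. An MDR of size $k$ is an identity
\begin{equation}\label{mdr}
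f(\x)=\det(I+L(\x)),\qquad L(\x)=x_1A_1+\dots+x_nA_n,
\end{equation}
with Hermitian $k\times k$ matrices $A_j$. As in \cite{DP}, we also call it an MHDR, and we call it an MSDR if the $A_j$ are real. The polynomial $f$ is RZ if $s\mapsto f(s\x)$ has only real roots for every $\x\in\R^n$. A bar over a polynomial conjugates its coefficients, and $*$ denotes the conjugate transpose.

Let $f_d$ be the leading form of $f$. The homogenization $F(t,\x)=t^df(\x/t)$ is monic in $t$, so the complex hypersurface $X_f=\{F=0\}\subset\PP^n$ does not contain $(1:0:\dots:0)$. Put
\[
c(f)=\text{the codimension in $\C^{n+1}$ of the set }\{\nabla F=0\}.
\]
Then $c(f)\le n+1$, with equality exactly when $X_f$ is smooth, as it is for generic $f$. For $n=3$, let $\tau(f)$ be the length of the subscheme of $\PP^3$ defined by the partial derivatives of $F$, with $\tau(f)=\infty$ if this scheme is not finite. It is the sum of the Tjurina numbers of the singular points of $X_f$, and a node contributes $1$.

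For a quadratic $f=\x^TA\x+b^T\x+1$ we have $c(f)=1+\rank(A-\frac14bb^T)$, and $f$ is RZ if and only if $A-\frac14bb^T\preceq0$. It is concave if and only if $A=-C^TC$ for a real matrix $C$, and then it has the well known MSDR
\begin{equation}\label{arrow}
f=\det\mat{1+b^T\x&(C\x)^T\\ C\x&I}.
\end{equation}
The main theorem of \cite{DP} can therefore be stated as follows.

\begin{theorem}[{\cite[Theorem 4.7]{DP}}]\label{dp}
An RZ quadratic $f$ has an MDR if and only if $f$ is concave or $c(f)\le4$.
\end{theorem}

We will use the theorems of Grothendieck--Lefschetz \cite[Chapter IV]{Ample} and Noether--Lefschetz \cite{GH}. They say that the Picard groups of the hypersurfaces below are generated by the hyperplane class. By \cite[Exercise II.6.3]{Hartshorne} this has the following consequence.

\begin{theorem}\label{lefschetz}
The ring $\C[t,\x]/(F)$ is a unique factorization domain if $F$ defines a smooth hypersurface in $\PP^4$. The same is true if $n=3$, $d\ge4$, and $F$ lies outside a certain countable union of proper subvarieties of the space of forms of degree $d$.
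\end{theorem}

An MHDR or MSDR restricts to every subspace of $\R^n$. The next lemma thus lets us work in three or four variables.

\begin{lemma}\label{restrict}
Let $r\ge1$ and $c(f)\ge r+1$. For a dense set of $r$-dimensional subspaces $W\subseteq\R^n$, the restriction $f|_W$ has degree $d$ and defines a smooth hypersurface in $\PP^r$.
\end{lemma}
\pf The linear forms in $\x$ have no common zero on $X_f$, and the singular locus of $X_f$ has dimension at most $n-r-1$. So $n-r$ general such forms have no common zero on the singular locus, and by Bertini's theorem they cut out a smooth subscheme of $X_f$. Also $f_d$ does not vanish identically on a general subspace. Finally, the real points of a nonempty Zariski open subset of the Grassmannian are dense in the real Grassmannian. \qed

\section{Monic Determinantal Representations of Size Greater than the Degree}
Fix an MDR (\ref{mdr}), and put $S=\C[\x]$ and $K=\C(\x)$.

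\subsection{The image module and the leading form}
For real $\x$ the matrix $L(\x)$ is diagonalizable, so its rank is the degree of $s\mapsto f(s\x)$. Hence $L$ has rank $d$ over $K$, as observed in \cite[Corollary 2.3]{NT}. Let $E\subseteq K^k$ be its column space. Since $\det(tI+L)=t^{k-d}F$ and $L$ acts as zero on $K^k/E$,
\begin{equation}\label{charpoly}
\det(t+L|_E)=F(t,\x).
\end{equation}
Let $\Lambda^dL$ be the matrix of $d\times d$ minors of $L$. Divide one of its nonzero columns by the greatest common divisor of its entries. The result is a vector $w=(w_\alpha)$ of forms without common factor that spans $\Lambda^dE$. We call $a=\deg w$ the \textit{twist} of $L$. The \textit{image module} of $L$ is the graded $S$-module
\[
M=E\cap S^k=\{v\in S^k: v\wedge w=0\}.
\]

\begin{proposition}\label{twist}
Let $\sigma=\sum_\alpha w_\alpha\overline{w}_\alpha$.
\begin{enumerate}
\item The form $\sigma$ divides $f_d$. In particular $2a\le d$.
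\item If $a=0$, then $L$ is unitarily equivalent to $L'\oplus0$ with $L'$ of size $d$. For real $L$ the equivalence can be taken orthogonal.
\item If $d=2$ and $a=1$, then $f$ is concave.
\end{enumerate}
\end{proposition}
\pf Every column of $\Lambda^dL$ is a $K$-multiple of $w$, and hence an $S$-multiple, because the $w_\alpha$ have no common factor. So $\Lambda^dL=wv^T$ with $v$ polynomial. This matrix is Hermitian, so $v$ is a multiple of $\overline w$, again with a polynomial factor. Thus
\begin{equation}\label{plucker}
\Lambda^dL=g\,ww^*,\qquad f_d=\tr\Lambda^dL=g\sigma,
\end{equation}
where $g$ is a real form of degree $d-2a$. This proves 1.

If $a=0$, then $E$ is spanned by a $d$-dimensional subspace of $\C^k$, which is stable under conjugation if $L$ is real. The $A_j$ map into this subspace and vanish on its orthogonal complement. This proves 2.

In case 3, $g$ is a nonzero constant. The semidefinite quadratic form $\sigma$ has rank at least $2$, since otherwise the $w_\alpha$ would be multiples of one linear form. So $\sigma$ is not identically zero on the subspace $b^T\x=0$. The RZ property gives $f_2\le0$ on this subspace, and therefore $g<0$. \qed

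\medskip
Dey and Pillai showed that a determinantal quadratic has an MDR of size $2$ unless its leading form is negative semidefinite. Here is a counterpart in all degrees.

\begin{theorem}\label{sized}
Suppose that every irreducible factor of $f_d$ in $\R[\x]$ takes both signs on $\R^n$. If a power $f^m$ has an MHDR (MSDR) of some size, then it has one of size $dm$.
\end{theorem}
\pf The hypothesis passes to $f^m$, so we may take $m=1$. Suppose that $a>0$, and let $p$ be an irreducible real factor of $\sigma$. The real and imaginary parts of the $w_\alpha$ vanish at all real zeros of $p$. Since $p$ divides $f_d$, it changes sign, so it generates the ideal of its real zeros \cite[Theorem 4.5.1]{BCR}. Then $p$ divides every $w_\alpha$, a contradiction. Hence $a=0$ and Proposition \ref{twist} applies. \qed

\medskip
The simplest representations of positive twist generalize (\ref{arrow}).

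\begin{lemma}\label{split}
Suppose that $M\cong S^{d-a}\oplus S(-1)^a$ as a graded module. After a unitary change of basis, which is orthogonal if $L$ is real,
\begin{equation}\label{block}
L=\mat{B&C^*\\ C&0},\qquad f=\det(I_{d-a}+B-C^*C),
\end{equation}
where $B$ has size $d-a$ and only the first $a$ columns of $C$ can be nonzero.
\end{lemma}
\pf The constant vectors in $M$ form a space $M_0$ of dimension $d-a$. Choose an orthonormal basis of $\C^k$ that begins with a basis of $M_0$, and write $L=\left[\begin{smallmatrix}B&C^*\\ C&D\end{smallmatrix}\right]$. Then $M=S^{d-a}\oplus M'$, where $M'$ is freely generated by the $a$ columns of a matrix $R$ of linear forms. The columns of $C$ and $D$ lie in $M'$, so $C=RP_1$ and $D=RP_2$ with $P_1,P_2$ constant.

Now $D=D^*=P_2^*R^*$, and $R^*$ has full row rank over $K$. So the columns of $P_2^*$ are $K$-linear combinations of those of $D$, and hence lie in $M'$. As $M'$ has no nonzero constant vector, $D=0$. Finally, $\ker P_1$ has codimension at most $a$ in $M_0$, and we choose the last $d-2a$ basis vectors of $M_0$ in it. If $L$ is real, all these choices can be made over $\R$. \qed

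\subsection{Hypersurfaces with unique factorization}
\begin{proposition}\label{ufd}
If $f$ has an MHDR and $S_F=\C[t,\x]/(F)$ is a unique factorization domain, then $f$ is a concave quadratic.
\end{proposition}
\pf Let $t$ act on $M$ as $-L$. By (\ref{charpoly}) and the Cayley--Hamilton theorem, $M$ becomes a finitely generated graded $S_F$-module. The fraction field of $S_F$ has degree $d$ over $K$, so $E$ is one dimensional over it. Hence $M$ is torsion free of rank one, and $M\cong J(-j)$ for a homogeneous ideal $J\subseteq S_F$ and an integer $j$. After dividing by a greatest common divisor, we may assume that $J$ lies in no prime ideal of height one.

Since $S_F$ is finite over $S$, the ideal $J\cap S$ lies in no prime of height one either. So it contains nonzero coprime polynomials $p_1,p_2$. Let $v_1,v_2\in M$ correspond to them. From $p_2v_1=p_1v_2$ we get $v_1/p_1\in E\cap S^k=M$, which means that $1\in J$. Therefore
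\[
M\cong S_F(-j)\cong S(-j)\oplus S(-j-1)\oplus\dots\oplus S(-j-d+1)
\]
as graded $S$-modules. We have $j\ge0$, because $M\subseteq S^k$. The columns of $L$ have degree $1$ and span $E$, so $j+d-1\le1$. It follows that $d=2$ and $M\cong S\oplus S(-1)$. In particular $E$ is not spanned by constant vectors. So $a=1$, and $f$ is concave by Proposition \ref{twist}. \qed

\section{Singular Points of Surfaces with an MSDR of Any Size}
In this section $n=3$ and $L$ is real symmetric. The coordinate ring of a smooth surface need not have unique factorization, so Kummer's conjecture requires another argument. We refer to \cite{OSS} for standard facts on vector bundles on $\PP^2$.

\subsection{A vector bundle on the plane}
Let $\iota:\V\hookrightarrow\OO^k$ be the sheaf on $\PP^2=\operatorname{Proj}S$ associated with $M$. Then $M=\bigoplus_jH^0(\V(j))$. The quotient $\OO^k/\V$ is torsion free. So $\V$ is reflexive, hence locally free of rank $d$, and it is a subbundle outside a finite set $Z$. The map $\Lambda^d\iota$ vanishes only on $Z$, so it is given by $w$. Thus $c_1(\V)=-a$, and we write
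\[
\ch(\V)=d-aH+eH^2,
\]
where $H$ is the class of a line.

\begin{lemma}\label{bundle}
There are symmetric maps $\gamma:\V\to\V^\vee$ and $\beta:\V^\vee\to\V(1)$, with $\beta$ injective, such that $T=\beta\gamma$ satisfies $\det(t+T)=F$. Moreover,
\begin{equation}\label{rr}
h:=\dim H^1(\V(-1))=a/2-e.
\end{equation}
\end{lemma}
\pf Put $\gamma=\iota^\vee\iota$. The columns of $L$ lie in $\V(1)$, and by symmetry so do its rows. Outside $Z$, therefore, $L$ is a symmetric section of $(\V\otimes\V)(1)$. Sections of a vector bundle extend across a finite subset of $\PP^2$. So $L=\iota\beta\iota^\vee$ with $\beta$ symmetric, and $\beta$ is injective because $L$ has rank $d$. We have $\iota T=L\iota$, so (\ref{charpoly}) gives $\det(t+T)=F$.

The inclusions $\V^\vee(-2)\subseteq\V(-1)\subseteq\OO(-1)^k$ and Serre duality show that $H^0(\V(-1))=H^2(\V(-1))=0$. By Riemann--Roch,
\[
-h=\chi(\V(-1))=d+\tfrac32(-a-d)+\left(e+a+\tfrac d2\right)=e-\tfrac a2.
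\]
This is (\ref{rr}). \qed

\medskip
Write $N=\adj(t+T)=\sum_{j=0}^{d-1}t^{d-1-j}N_j$. The map $N_j:\V\to\V(j)$ is a polynomial in $T$ of degree $j$, with leading coefficient $(-1)^j$. We regard sections $\Omega$ of $(\Lambda^2\V^\vee)(-1)$ as skew maps $\V\to\V^\vee(-1)$, and sections $\Omega'$ of $\Lambda^2\V$ as skew maps $\V^\vee\to\V$. Define
\[
\phi(\Omega,\Omega')=\beta\Omega+\Omega'\gamma,\qquad \psi(U)=\big(\tr(UN_j)\big)_{j=0}^{d-1},\qquad \mathcal C=\operatorname{coker}\psi .
\]

\begin{lemma}\label{complex}
If $\tau(f)<\infty$, then $\mathcal C$ has finite length at most $\tau(f)$, and the sequence
\begin{equation}\label{resolution}
0\to(\Lambda^2\V^\vee)(-1)\oplus\Lambda^2\V\xrightarrow{\ \phi\ }\mathcal End\,\V\xrightarrow{\ \psi\ }\bigoplus_{j=0}^{d-1}\OO(j)\to\mathcal C\to0
\end{equation}
is exact.
\end{lemma}
\pf Let $y\in\PP^2$ lie, say, in the chart $x_3=1$, and choose a frame of $\V$ near $y$. The basis $t^{d-1},\dots,t,1$ identifies the stalk of $\bigoplus\OO(j)$ with $\OO_y[t]/(F)$. This is the semilocal ring of $X_f$ at the points that project to $y$. The image of $\psi$ becomes the $\OO_y$-span of the entries of $N$. It is an ideal, because $tN=FI-TN$. It contains
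\[
\partial_tF=\tr N,\qquad \partial_{x_i}F=\tr(N\,\partial_{x_i}T)\quad(i=1,2),
\]
and by Euler's identity it contains the remaining partial derivative. So $\mathcal C_y$ is a quotient of the ring of the singular scheme of $X_f$ over $y$. Summing over $y$ gives $\len\mathcal C\le\tau(f)$.

The maps $T^j\beta$ and $\gamma T^j$ are symmetric for all $j$, and hence so are $N_j\beta$ and $\gamma N_j$. The product of a symmetric and a skew matrix has trace zero. This gives $\psi\phi=0$.

Now take $y$ outside the support of $\mathcal C$ and pass to the fibres at $y$. Since $\psi$ is onto, $I,T,\dots,T^{d-1}$ are linearly independent. Thus $T$ is cyclic, and its centralizer has dimension $d$. A matrix $U$ is orthogonal to the image of $\phi$ for the trace form if and only if $U\beta$ and $\gamma U$ are symmetric. In that case
\[
UT=U\beta\gamma=\beta U^T\gamma=\beta\gamma U=TU.
\]
Therefore $\phi$ has rank at least $d^2-d$ at $y$. This number is both the dimension of the source of $\phi$ and the dimension of $\ker\psi$. So (\ref{resolution}) is exact outside a finite set.

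It follows that $\phi$ is injective. A local section of $\ker\psi$ has a unique preimage under $\phi$ away from the finite set. This preimage is a section of a vector bundle, so it extends across that set. Hence (\ref{resolution}) is exact everywhere. \qed

\subsection{The minimum number of singular points}
Put
\[
\nu(d)=\binom{d+1}{3}-\left\lfloor\frac{(d+1)^2}{8}\right\rfloor .
\]
Its values for $d=2,3,4,5,6$ are $0,2,7,16,29$. It is positive for all $d\ge3$, since then $d(d-1)/6>(d+1)/8$.

\begin{theorem}\label{count}
Let $f\in\R[x_1,x_2,x_3]$ have degree $d$ and an MSDR of any size, with twist $a$. Then
\[
\tau(f)\ \ge\ \binom{d+1}{3}-a(d+1-2a)\ \ge\ \nu(d).
\]
In particular, $X_f$ is singular if $d\ge3$. If $\tau(f)<\nu(d)+4$, then every MSDR of $f$ is orthogonally equivalent to one of the form $(\ref{block})$.
\end{theorem}
\pf We may assume that $\tau(f)<\infty$. The length of $\mathcal C$ is the coefficient $\ch_2$ of $H^2$ in its Chern character. The splitting principle gives
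\begin{align*}
\ch_2\Big(\bigoplus_{j=0}^{d-1}\OO(j)\Big)&=\frac{d(d-1)(2d-1)}{12},\\
\ch_2(\mathcal End\,\V)&=2de-a^2,\\
\ch_2(\Lambda^2\V)&=(d-2)e+\frac{a^2}{2},\\
\ch_2\big((\Lambda^2\V^\vee)(-1)\big)&=(d-2)e+\frac{a^2}{2}-(d-1)a+\frac{d(d-1)}4 .
\end{align*}
By (\ref{resolution}), $\len\mathcal C=\binom{d+1}{3}+2a^2-(d-1)a-4e$. Substituting (\ref{rr}), we get
\begin{equation}\label{formula}
\tau(f)\ \ge\ \len\mathcal C=\binom{d+1}{3}-a(d+1-2a)+4h .
\end{equation}
Both inequalities of the theorem now follow from $h\ge0$ and
\begin{equation}\label{square}
8a(d+1-2a)=(d+1)^2-(d+1-4a)^2 .
\end{equation}

If $\tau(f)<\nu(d)+4$, then $h=0$. On a general line, $\V$ and $\V^\vee(-1)$ both embed in a trivial bundle, so $\V$ restricts to a sum of copies of $\OO$ and $\OO(-1)$. Multiplication by the equation of the line gives maps $H^1(\V(j-1))\to H^1(\V(j))$, which are therefore surjective for $j\ge0$ and injective for $j\le-1$. Since $H^1(\V(-1))=0$, all these groups vanish. By Horrocks' criterion $\V$ is a sum of line bundles, so $\V\cong\OO^{d-a}\oplus\OO(-1)^a$. Now apply Lemma \ref{split}. \qed

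\medskip
We next show that the bound is attained for every twist.

\begin{proposition}\label{sharp}
For $0\le a\le d/2$ there is a polynomial $f\in\R[x_1,x_2,x_3]$ of degree $d$, with an MSDR of twist $a$, such that the singular points of $X_f$ are exactly $\binom{d+1}{3}-a(d+1-2a)$ nodes. For a suitable $a$ this number is $\nu(d)$.
\end{proposition}
\pf Let $\mathcal P$ be the space of complex symmetric matrices $\Phi(\x)$ of size $d-a$ whose entries have degree at most $2$ in the upper left $a\times a$ block, and at most $1$ elsewhere. Homogenizing the blocks in these degrees gives
\[
F_\Phi:=t^d\det\Phi(\x/t)=\det\mat{Q&tG^T\\ G&D},
\]
where $Q$ is quadratic and $G,D$ are linear in $(t,\x)$.

\textit{Affine singular points.} The evaluation map from $\mathcal P\times\C^3$ to the symmetric matrices is a submersion. By generic smoothness, a general $\Phi$ is transverse to each stratum of matrices of corank $r$, which has codimension $\binom{r+1}2$. So corank $3$ or more does not occur, and points of corank $1$ are smooth points of $\det\Phi=0$. Near a point of corank $2$, $\det\Phi$ is a unit times the determinant of a symmetric $2\times2$ Schur complement whose three entries are local coordinates. Such a point is a node.

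\textit{Points at infinity.} We have $F_\Phi(0,\x)=\det Q(0,\x)\det D(0,\x)$. By the same transversality argument on $\PP^2$, for general $Q$ and $D$ each factor is constant or defines a smooth curve, along which its matrix has corank one. Moving one curve by a general projective transformation, we may assume that the curves meet in a finite set. At a point lying on only one curve the surface is smooth. At a common point, let $u$ and $v$ span the kernels of $Q$ and $D$. From
\[
F_\Phi\equiv\det Q\det D-t\,\tr\big(\adj(Q)\,G^T\adj(D)\,G\big)\pmod{t^2}
\]
we see that $\partial_tF_\Phi$ is a nonzero multiple of $(v^TGu)^2$ there. For general $G$ it is nonzero at all common points. Smoothness along $t=0$ is a Zariski open condition, so it holds for general $\Phi$.

\textit{An MSDR.} Consider the real $\Phi\in\mathcal P$ with $\Phi(0)\succ0$ whose upper left block has quadratic part $-(\x\otimes I_a)^T\Gamma(\x\otimes I_a)$ for some $\Gamma\succ0$. The linear map from symmetric matrices $\Gamma$ to quadratic parts is onto. So these $\Phi$ form a nonempty open set of real points, and one of them is general in the above sense. A congruence by a constant lower triangular matrix preserves this shape and makes $\Phi(0)=I$. Then
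\[
\Phi=I+B-C^TC,\qquad C=\mat{R&0},
\]
where $B$ and $R$ are real and linear, and $R(\x)$ has $a$ independent columns for every complex $\x\ne0$. So $f=\det\Phi$ has the MSDR (\ref{block}). It has degree $d$, because $F_\Phi(0,\x)\neq0$.

\textit{The count.} The columns of $L$ lie in the subbundle $\OO^{d-a}\oplus R\,\OO(-1)^a$ of rank $d$, which must be $\V$. Hence the twist is $a$, and $h=0$. At a node, $I+L(\x)$ has a two dimensional kernel. This kernel lies in the image of $L(\x)$, and so in the fibre of $\V$. Thus $N$ vanishes at every node, and the description of $\mathcal C$ in Lemma \ref{complex} gives $\len\mathcal C\ge\tau(f)$. So equality holds in (\ref{formula}).

Finally, $a=\lfloor(d+2)/4\rfloor$ satisfies $a\le d/2$ and $|d+1-4a|\le2$. By (\ref{square}) it gives $\nu(d)$ nodes. \qed

\section{Characterization of Polynomials that Admit MDRs}
\subsection{Polynomials of any degree}
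We can now prove the main result.

\begin{theorem}\label{main}
Let $f\in\R[\x]$ have degree $d\ge2$, with $f(0)=1$.
\begin{enumerate}
\item If $c(f)\ge5$, then $f$ has an MHDR of some size if and only if $f$ is a concave quadratic.
\item If $c(f)\ge4$, then $f$ has an MSDR of some size if and only if $f$ is a concave quadratic.
\end{enumerate}
\end{theorem}
\pf A concave quadratic has the MSDR (\ref{arrow}).

Suppose that $c(f)\ge5$ and that $f$ has an MHDR. Take $W$ as in Lemma \ref{restrict}, with $r=4$. By Theorem \ref{lefschetz} and Proposition \ref{ufd}, $f|_W$ is a concave quadratic.

Suppose that $c(f)\ge4$ and that $f$ has an MSDR. Take $W$ as in Lemma \ref{restrict}, with $r=3$. Then $\tau(f|_W)=0$. By Theorem \ref{count}, $d=2$ and the restricted representation has twist $1$. So $f|_W$ is concave by Proposition \ref{twist}.

In both cases $d=2$, and $f_2\le0$ on a dense set of subspaces. Hence $f_2\le0$ on $\R^n$. \qed

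\begin{remark}
For $d=2$, part 1 gives the necessary condition in Theorem \ref{dp}. For $n=d=3$, part 2 is \cite[Theorem 3.1]{Kummer}. Neither threshold can be lowered in any degree. Indeed, $\det(I+Y)$, as a polynomial in the real coordinates of a $d\times d$ matrix $Y$, is not concave. It has $c=4$ if $Y$ ranges over the Hermitian matrices, and $c=3$ if $Y$ ranges over the symmetric ones.
\end{remark}

\begin{example}
Let $s=\sum x_i^2$ and $f=(1-s)^2-\frac12\sum x_i^4$. The roots of $F$ satisfy $t^2=s\pm(\frac12\sum x_i^4)^{1/2}$, which is positive for real $\x\neq0$. So $f$ is RZ, and its region is compact and contains no cone. The singular points of $X_f$ satisfy
\[
t(t^2-s)=0,\qquad x_i\big(t^2-s+\tfrac12x_i^2\big)=0\quad(1\le i\le n).
\]
If $t^2=s$, then $\x=0$ and $t=0$. Otherwise $t=0$, $s\ne0$, and each $x_i^2$ is $0$ or $2s$, which contradicts $\sum x_i^2=s$. Thus $c(f)=n+1$. So $f$ has no MSDR for $n\ge3$, and no MHDR for $n\ge4$.
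\end{example}

Consider the affine space of real polynomials in $n$ variables of degree at most $d$ with constant term $1$. The RZ polynomials always have nonempty interior in it \cite{Nuij}.

\begin{corollary}\label{pairs}
In this space, the polynomials with an MSDR have nonempty interior if and only if $n\le2$ or $d\le2$. Those with an MHDR have nonempty interior if and only if $n\le2$, $d\le2$, or $n=d=3$.
\end{corollary}
\pf The positive cases follow from \cite{HV} for $n\le2$, and from (\ref{arrow}) for $d\le2$. For $n=d=3$, every RZ cubic with $X_f$ smooth has an MHDR \cite{BK}.

Let $d\ge3$. A generic $f$ has degree $d$ and $c(f)=n+1$. By Theorem \ref{main} it has no MSDR if $n\ge3$, and no MHDR if $n\ge4$. If $n=3$ and $d\ge4$, then Theorem \ref{lefschetz} and Proposition \ref{ufd} confine the polynomials with an MHDR to countably many proper subvarieties, whose real points have measure zero. \qed

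\subsection{Cubic polynomials}
In degree three we can describe what is gained from large matrices without any assumption on $c(f)$. For symmetric matrices and $n=3$, the following result is contained in \cite[Lemma 3.6]{Kummer}.

\begin{theorem}\label{cubic}
A cubic $f\in\R[\x]$ with $f(0)=1$ has an MHDR if and only if at least one of the following holds.
\begin{enumerate}
\item $f$ has an MHDR of size $3$.
\item $f=\ell_0q-\ell_1^2-\ell_2^2$, where the $\ell_i\in\R[\x]$ have degree at most $1$ and $q$ is a concave quadratic with $q(0)>0$.
\end{enumerate}
The same statement holds for MSDRs, with $\ell_2=0$.
\end{theorem}
\pf In case 2 write $q=\ell-r^Tr$, where $\ell$ has degree at most $1$ and $r$ is a vector of real linear forms. Then
\[
f=\det\mat{\ell&\ell_1+i\ell_2&r^T\\ \ell_1-i\ell_2&\ell_0&0\\ r&0&I}.
\]
At $\x=0$ this matrix is positive definite with determinant $1$, so a congruence makes it monic.

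Conversely, let $f$ have an MDR. Twist $0$ gives case 1, so assume $a=1$. Then $\x\mapsto w(\x)$ is a linear map whose values are decomposable $3$-vectors. The corresponding $3$-dimensional subspaces of $\C^k$ meet pairwise in dimension at least $2$. Hence they all contain one plane, or they all lie in one $4$-dimensional space.

Suppose that they contain a plane with basis $e_1,e_2$. Then $w=e_1\wedge e_2\wedge r$, where $r$ is a vector of linear forms without common factor, taking values in a complement of the plane. So $M=Se_1\oplus Se_2\oplus Sr$. Expanding the $2\times2$ determinant in Lemma \ref{split} gives case 2, with $\ell_2=0$ if $L$ is real.

Suppose now that there is no common plane. After removing a zero block we have $k=4$. By (\ref{plucker}), $\adj L=g\,zz^*$ for a vector $z$ of linear forms, so $Lz=0$ and $E=\{v:z^*v=0\}$. Let $U$ be the complex span of the entries of $z$, and let $\rho=\dim U$. Then $\rho\ge3$, since otherwise $E$ would contain a constant plane. From now on we allow arbitrary congruences, so that $f=\det(P+L)/\det P$ with $P\succ0$.

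We may assume that $z_1,\dots,z_\rho$ is a basis of $U$ which begins with a basis of $U\cap\overline U$ consisting of real forms, and that $z_j=0$ for $j>\rho$. The relation $Lz=0$ then gives
\begin{equation}\label{koszul}
L_{ij}=\sum_{l\le\rho}\theta_{ijl}z_l\quad(j\le\rho),\qquad \theta_{ijl}=-\theta_{ilj}\in\C .
\end{equation}
For $i,j\le\rho$ the entry $L_{ij}=\overline{L}_{ji}$ lies in $U\cap\overline U$, so $\theta_{ijl}=\overline\theta_{jil}$. Consequently
\[
\theta_{ijl}=\overline\theta_{jil}=-\overline\theta_{jli}=-\theta_{lji}\qquad(i,j,l\le\rho).
\]
Thus $\theta$ is alternating in this range, and the upper left $\rho\times\rho$ block $L'$ of $L$ is skew-symmetric. Since $L$ has rank $3$, this forces $\rho=3$ and $L'\ne0$. If $L$ was real, all these changes of basis can be made over $\R$. Then $L'$ is both symmetric and skew, a contradiction. This completes the proof for MSDRs.

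In the Hermitian case $L'$ is purely imaginary. By (\ref{koszul}), $(L_{41},L_{42},L_{43})$ is a constant combination of the rows of $L'$, so a congruence removes it. A real congruence makes the real part of the upper left block of $P$ equal to $I_3$. Now
\[
P+L=\mat{I_3+i[\eta]&p\\ p^*&\mu},\qquad [\eta]v=\eta\times v,
\]
where $\mu,\eta_1,\eta_2,\eta_3$ are real polynomials of degree at most $1$, and $p\in\C^3$. Multiplying the last coordinate by a number of modulus one and rotating the first three, we arrange that $p=(p_1,ip_2,0)^T$ with $p_1,p_2$ real and $p_1^2\ge p_2^2$. Put $q=\det(I_3+i[\eta])=1-\eta^T\eta$. This is a concave quadratic with $q(0)>0$. Since $\adj(I_3+i[\eta])=I_3-i[\eta]-\eta\eta^T$,
\begin{align*}
\det(P+L)&=\mu q-\big(p_1^2+p_2^2-2p_1p_2\eta_3-p_1^2\eta_1^2-p_2^2\eta_2^2\big)\\
&=(\mu-p_1^2)\,q-(p_2-p_1\eta_3)^2-(p_1^2-p_2^2)\,\eta_2^2 .
\end{align*}
Dividing by $\det P>0$ gives case 2. \qed

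\section{Conclusion}
Among nonlinear polynomials with $c(f)\ge5$, only the concave quadratics have an MHDR, whatever size is allowed. The same is true of MSDRs when $c(f)\ge4$. For surfaces with an MSDR, passing from size $d$ to arbitrary size lowers the least possible number of singular points, counted with Tjurina numbers, from $\binom{d+1}3$ by exactly $\lfloor(d+1)^2/8\rfloor$. This removes all singular points only when $d=2$, which explains the special position of the quadratics in \cite{DP}. Below the two thresholds, Theorems \ref{sized} and \ref{cubic} reduce the problem to size $d$ in many cases. We do not give a test on the coefficients for an MDR of size $d\ge3$, nor a classification of the remaining polynomials of degree at least four.

\end{document}
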